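\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\let\emptyset\varnothing
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Investors' Disclosure with General Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Lu (2024) show that an investor who trades before disclosing always reveals a first signal and reveals a second one only when it is extreme. Their two signals are independent, arrive in a fixed order, and multiply to firm value. We allow any finite number of signals, any family of disclosable subsets, and any joint distribution with a finite mean, provided that each report could be all the investor knows. Firm value is revealed by other sources with probability $q\in(0,1)$, and we use a truth-leaning refinement. We have three findings. First, an equilibrium exists, and one equilibrium has the largest price reaction to every report. Second, in every equilibrium the investor discloses everything when the news is extreme, withholds when it is moderate, and never withholds everything if having no evidence is uninformative. Third, equilibrium prices are unique for every distribution if and only if the evidence is nested. Without nesting, they are unique in generic finite models, and in smooth bounded models whose signals are strict complements or substitutes. The investor's report always generates at least the fraction $(1+q)/(3-q)$ of full-disclosure price volatility, and this constant is sharp.
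\end{abstract}

\section{Introduction}

Activist short sellers and other investors often take a position in a stock and then publish evidence about the firm. Gao and Lu (2024) point out that such a sender differs from the manager in Dye (1985): because the position can be long or short, the investor gains from moving the price in either direction. In a model with two signals, they prove that the equilibrium is unique, that the initial signal is always disclosed, and that the additional signal is disclosed only in the two tails. Their signals are independent, the second is available only after the first, and firm value is their product. Hence the investor has just one partial report to consider. An investor who holds store traffic counts, supplier records and regulatory filings has many. One selection may look bullish and another bearish, and the price of each depends on the prices of the others. This paper asks which of their conclusions hold for general evidence.

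In our model, the investor obtains a random subset of $n$ signals, trades, discloses some of the signals, and closes the position. The signals may be continuous, discrete or multidimensional. They may be correlated with each other and with the event that they are discovered. Besides a finite mean, we assume only that any report could be all the investor knows. With probability $q\in(0,1)$, other sources reveal firm value before the position is closed. We select among equilibria with a version of the truth-leaning refinement of Hart, Kremer and Perry (2017).

Our first finding is that skepticism can weaken the market's reaction to a report but cannot reverse it. If having no evidence is uninformative, silence therefore leaves the price unchanged, and an investor who has evidence always discloses some of it.

Our second finding is that an equilibrium always exists and that disclosure is two-tailed in every equilibrium. The two thresholds are explicit functions of the highest and lowest prices that the investor's partial reports can induce. A third threshold determines whether a withholding investor goes long or short. One equilibrium has the largest reaction to every report, and all types of the investor weakly prefer it.

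Our third finding settles for which evidence structures uniqueness is guaranteed. Call the evidence \emph{nested} if any two reports available to the same investor are ordered by inclusion. With nested evidence, prices are unique for every distribution and every number of signals. Every non-nested structure has a distribution with a continuum of equilibrium prices. Uniqueness returns for generic finite models, and for signals on a cube with densities bounded above and away from zero and nonvanishing cross effects on value.

Our refinement is stronger than the self-signaling test that Gao and Lu use, and it selects their equilibrium in their model. Some strengthening is needed: we give an example with three nested signals in which an informed investor stays silent in an equilibrium that passes their test.

We then turn to empirical implications. In the equilibrium with the largest reactions, a more competent investor, in a likelihood-ratio sense, faces a weaker reaction to every report and withholds less. In every equilibrium the report generates more than one third of the volatility that full disclosure would generate. In contrast to the two-signal model, a better information environment can weaken the reaction to a partial report. Finally, existence and two-tailed disclosure survive unequal position limits and execution costs.

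\subsection{Related Literature}

The closest work is Gao and Lu (2024), whose timing and payoffs we retain. Our Propositions \ref{silence}--\ref{unique} extend their Propositions 1 and 2. Both papers build on Dye (1985) and Jung and Kwon (1988). Pae (2005) studies selective disclosure of two signals by a manager who wants a high price.

General evidence has mainly been studied for senders who prefer higher actions. Hart, Kremer and Perry (2017) introduce truth-leaning equilibrium in finite games and show that its outcome is unique. Jiang (2019) treats countable evidence, and Rappoport (2025) characterizes receiver-optimal outcomes and their comparative statics. We take from these papers the view of an equilibrium as a set of truthful types diluted by imitators. Our comparison of investors is an analogue of Rappoport's result that more evidence induces more skepticism. Gieczewski and Titova (2026) allow non-monotone payoffs in finite games with type-independent preferences, which covers finite versions of our game at $q=0$. In Einhorn (2007) and Ben-Porath, Dekel and Lipman (2019), the direction in which the sender wants to move the receiver can vary but is exogenous. Here the investor chooses that direction, and for $q>0$ their ranking of reports depends on the evidence they hide. Prices cannot then be found by ranking pools of types by a common payoff, and they need not be unique.

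Our existence proof treats reports as gross substitutes and looks for a largest subsolution. This is Perron's method; see Galichon, Samuelson and Vernet (2022) for subsolutions of equilibrium problems with set-valued demand. The additional difficulty here is that, with a continuum of reports, approximate equilibrium prices have no evident compactness. We resolve it by taking the best of many independent draws from a Young-measure limit.

Section \ref{model} describes the model, Section \ref{eq} the equilibrium, and Section \ref{emp} its empirical implications. Section \ref{ext} adds trading frictions and Section \ref{conc} concludes. Proofs are in the appendix.

\section{Model}\label{model}

\noindent\textbf{Information structure:} Firm value $\theta$ has finite mean $P_1$. There are $n$ signals $x_1,\dots,x_n$, each in a standard Borel space, and a family $\cS$ of subsets of $\{1,\dots,n\}$ that contains $\emptyset$. The investor's \emph{type} is $t=(S,x_S)$, where $S\in\cS$ lists the signals they have obtained. The joint distribution of $(\theta,t)$ is arbitrary. Let $T$ be the set of types and $\mu$ the distribution of $t$. The \emph{face value} of $t$ is
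\[
v(t)=E[\theta\mid t]-P_1 .
\]

\noindent\textbf{The investor's disclosure:} Type $t=(S,x_S)$ can issue the report $t_R=(R,x_R)$ for any $R\in\cS$ with $R\subseteq S$. Reports are thus elements of $T$. We write $m\preceq t$ if $t$ can issue $m$, and $m\prec t$ if also $m\ne t$. The empty report is denoted $\emptyset$. The family $\cS$ is \emph{nested} if, for each $S\in\cS$, the members of $\cS$ contained in $S$ form a chain.

\begin{assumption}\label{A}
If $B\subseteq T$ and $\mu(B)=0$, then $\mu\{t:m\preceq t\text{ for some }m\in B\}=0$.
\end{assumption}

This is Dye's uncertainty about information endowment. It holds, for example, if $S$ is independent of the signals and each member of $\cS$ has positive probability. By disintegration, it gives measures $\kappa_m$ on $\{t:t\succ m\}$ such that, for measurable $f\ge0$,
\[
\int\sum_{m\prec t}f(t,m)\,\mu(dt)=\iint f(t,m)\,\kappa_m(dt)\,\mu(dm),
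\]
and $\int(1+|v|)\,d\kappa_m<\infty$ for almost every $m$. With finitely many types, $\kappa_m(t)=\mu(t)/\mu(m)$. All functions are measurable, and all statements about types and reports are up to $\mu$-null sets.

\medskip\noindent\textbf{Trading and other information sources:} The timeline follows Gao and Lu.
\begin{itemize}
\item At date 1, the investor learns $t$ and takes an unobserved position $\rho\in[-1,1]$ at price $P_1$.
\item At date 2, the investor issues a report $m\preceq t$. Other sources then reveal $\theta$ with probability $q\in(0,1)$.
\item At date 3, the position is closed at price $\theta$ if $\theta$ was revealed, and at price $P_1+p(m)$ otherwise.
\end{itemize}
We call $p(m)$ the price of the report. With the best position, type $t$ earns
\[
\pi(t,m)=|qv(t)+(1-q)p(m)|.
\]
A strategy $\sigma(m|t)$ gives the probability that $t$ issues $m\preceq t$. A type $t\succ m$ with $\sigma(m|t)>0$ is an \emph{imitator} of $m$. We say that $m$ \emph{has imitators} if $\int\sigma(m|t)\kappa_m(dt)>0$.

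\begin{definition}[Equilibrium]
A pair $(p,\sigma)$ is an equilibrium if:
\begin{enumerate}
\item[(E1)] $\sigma(\cdot|t)$ is supported on maximizers of $\pi(t,\cdot)$.
\item[(E2)] Prices obey Bayes' rule:
$\sigma(m|m)\,(v(m)-p(m))=\int\sigma(m|t)\,(p(m)-v(t))\,\kappa_m(dt)$.
\item[(E3)] If $\sigma(m|m)=0$ and $m$ has no imitators, then $p(m)=v(m)$.
\item[(E4)] If $m\prec t$ and $p(m)=p(t)$, then $\sigma(m|t)=0$.
\end{enumerate}
\end{definition}

Conditions (E3) and (E4) are the truth-leaning refinement. An unexpected report is taken at face value, and the investor does not withhold when the full report has the same price. Hart, Kremer and Perry require truth-telling whenever it is optimal. We ask for less, so that a type may randomize between a truthful long position and a misleading short one.

\begin{definition}[Misleading Disclosure]
A report $m$ issued by type $t$ is misleading if $p(m)v(t)<0$.
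\end{definition}

The model of Gao and Lu is the case $\cS=\{\emptyset,\{1\},\{1,2\}\}$ and $\theta=rx$, where $r$, $x$ and $S$ are independent. With $r_0=E[r]$ and $\mu_0=E[x]>0$, its face values are $v(\emptyset)=0$, $v(r)=(r-r_0)\mu_0$ and $v(r,x)=rx-r_0\mu_0$.

\section{Equilibrium}\label{eq}

\subsection{Preliminary Analysis}

We begin by restating equilibrium as a market-clearing problem. Let $s(m)=1$ if $v(m)\ge0$ and $s(m)=-1$ otherwise. A \emph{reaction} is a function $a$ with $0\le a\le|v|$. For $m\prec t$ and $y\ge0$, define
\[
g(t,m;y)=q\,s(m)v(t)+(1-q)y,\qquad c(t,m;y)=(y-s(m)v(t))^+ ,
\]
and let $g(t,t;y)=|v(t)|$. Thus $g$ is the profit from trading in the direction of a report that moves the price by $y$, with the full report valued as if it were believed. The \emph{dilution} $c$ measures how far an imitator's news falls short of that price move. A strategy is a \emph{best response} to $a$ if each $t$ uses only maximizers of $g(t,m;a(m))$. Total dilution is
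\[
D(m;a,\sigma)=\int\sigma(m|t)\,c(t,m;a(m))\,\kappa_m(dt).
\]
A reaction $a$ is \emph{balanced} if some best response $\sigma$ satisfies
\begin{equation}\label{bal}
a(m)+D(m;a,\sigma)=|v(m)|\quad\text{for all }m.
\end{equation}

\begin{lemma}\label{reduce}
A function $p$ is an equilibrium price function if and only if $p=sa$ for a balanced reaction $a$. Every equilibrium strategy is a best response to $a=|p|$ and satisfies \eqref{bal}.
\end{lemma}

The reason is that an investor who withholds can always be believed by disclosing everything. Imitators of a bullish report therefore have worse news than its price suggests. The type whose whole evidence is that report must have better news, and so has even less reason to leave it. This also yields our first result.

\begin{proposition}\label{silence}
In every equilibrium:
\begin{enumerate}
\item If $v(m)\ne0$, then $0<p(m)/v(m)\le1$. If $v(m)=0$, then $p(m)=0$ and $m$ has no imitators.
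\item If $v(\emptyset)=0$, an investor who has evidence discloses at least one signal.
\end{enumerate}
\end{proposition}

\subsection{Main Results}

Put $\lambda=(1-q)/(1+q)$. The largest rise and the largest fall that type $t$ can induce with a partial report are
\[
A^+(t)=\max\big(\{0\}\cup\{p(m):m\prec t\}\big),\qquad A^-(t)=\max\big(\{0\}\cup\{-p(m):m\prec t\}\big).
\]
Define three thresholds:
\[
\underline v(t)=-\max\{A^-,\lambda A^+\},\qquad
\bar v(t)=\max\{A^+,\lambda A^-\},\qquad
v^*(t)=\frac{1-q}{2q}(A^--A^+).
\]

\begin{proposition}\label{main}
For any family $\cS$ and any distribution satisfying Assumption \ref{A}:
\begin{enumerate}
\item An equilibrium exists. There is a \emph{greatest} equilibrium, whose prices $\bar p$ satisfy $|\bar p|\ge|p|$ for every equilibrium price function $p$. Every type weakly prefers it to any other equilibrium.
\item In every equilibrium, disclosure and trading are as follows.
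\begin{enumerate}
\item If $v(t)<\underline v(t)$, the investor goes short and discloses everything.
\item If $v(t)>\bar v(t)$, the investor goes long and discloses everything.
\item If $\underline v(t)<v(t)<\bar v(t)$, the investor withholds. They go long and issue a report priced at $A^+(t)$ if $v(t)>v^*(t)$. They go short and issue a report priced at $-A^-(t)$ if $v(t)<v^*(t)$.
\end{enumerate}
\end{enumerate}
\end{proposition}

With nested evidence, the thresholds do not depend on the value of the last signal. To recover Gao and Lu's result, take $r<r_0$ and let $r\mu_{ND}$ be the stock price after $r$ alone is disclosed. Then $A^+=0$ and $A^-=r_0\mu_0-r\mu_{ND}$, so the investor goes short and withholds $x$ when
\[
\mu_{ND}<x<\frac{2r_0\mu_0-(1-q)r\mu_{ND}}{(1+q)r}.
\]
These are their thresholds. In their model one of $A^+,A^-$ is always zero. In general both can be positive, and then the direction of a withholding investor's trade can depend on the hidden evidence.

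\begin{corollary}\label{mislead}
A misleading report satisfies $|v(t)|\le\lambda|p(m)|$. The report is misleading whenever $0<v(t)<\min\{\lambda A^-,v^*\}$ or $\max\{-\lambda A^+,v^*\}<v(t)<0$.
\end{corollary}

We next ask when prices are unique. Unique prices determine the thresholds and all payoffs, and they determine strategies except where a type is indifferent.

\begin{proposition}\label{unique}
Under Assumption \ref{A}, equilibrium prices are unique in each of the following cases.
\begin{enumerate}
\item[(a)] The family $\cS$ is nested.
\item[(b)] There are finitely many types, and no two disjoint sets with the same number $j\ge2$ of types have the same sum of face values.
\item[(c)] For each $S\in\cS$, the restriction of $\mu$ to types with index set $S$ has a density on $[0,1]^S$ that is bounded above and away from zero. Moreover, $v(S,\cdot)$ is $C^2$ on this cube, and $\partial^2v/\partial x_i\partial x_j$ never vanishes for distinct $i,j\in S$.
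\end{enumerate}
Conversely, for every non-nested $\cS$ and every $q\in(0,1)$, there is a distribution with finitely many types and $v(\emptyset)=0$ that satisfies Assumption \ref{A} and has a continuum of equilibrium price functions.
\end{proposition}

Condition (b) excludes only finitely many hyperplanes of face values. Condition (c) says that signals are strict complements or strict substitutes. It covers $\theta=\prod_i(1+x_i)$ with independent uniform signals that are discovered independently, each with probability in $(0,1)$, and can be disclosed in any combination.

To see what drives the result, suppose the reactions to a group of reports all rise by the same amount. No imitator leaves the group, and one who stays with the same report dilutes it more. This works against \eqref{bal}. The only offsetting force is an investor who is indifferent between a bullish and a bearish report and switches to the one they dilute less. A cycle of such switches can reduce dilution at every report in the cycle. Each of (a)--(c) rules this out.

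Finally, we relate our refinement to the test used by Gao and Lu, which is due to Bertomeu and Cianciaruso (2018). A set $\chi$ of types, of positive probability conditional on $t\succeq m$, is \emph{self-signaling} at $m$ if it is exactly the set of types $t\succeq m$ that would strictly gain from issuing $m$ at the price $E[v\mid\chi]$. Their test rejects an equilibrium that has such a set at an unused report.

\begin{lemma}\label{gpf}
In every equilibrium, no report, used or unused, has a self-signaling set.
\end{lemma}

The converse fails, and their test alone does not deliver Proposition \ref{silence}. Take five equally likely types, $\emptyset\prec\ell$ and $\emptyset\prec m_1\prec m_2\prec m_3$, with $v(\emptyset)=0$, $v(\ell)=-2$, $v(m_1)=v(m_2)=1$ and $v(m_3)=0$. Let $\ell$ disclose, let $m_1$ and $m_3$ issue $m_1$, and let $m_2$ stay silent. Then $p(\emptyset)=p(m_1)=1/2$. With $p(m_2)=1/2$ and $p(m_3)=0$, this is a perfect Bayesian equilibrium. At the unused report $m_2$, the set $\{m_2\}$ is not self-signaling because $m_3$ would also gain, and no other set yields a gain. Nor does the unused report $m_3$. The test is passed, although an informed investor is silent.

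\section{Empirical Implications}\label{emp}

Consider two investors whose type distributions $\mu$ and $\mu'$ have the same null sets and the same face values. Call the second \emph{more competent} if $\Lambda=d\mu'/d\mu$ satisfies $\Lambda(t)\ge\Lambda(m)$ whenever $m\prec t$ and $v(m)\ne0$. This includes a higher probability of finding the additional signal in Gao and Lu's model. It also includes higher discovery probabilities when signals are discovered independently of each other and of $(\theta,x)$. We measure the volatility generated by the equilibrium report $J$ by $E|p(J)|$. Under full disclosure it would be $E|v|$.

\begin{proposition}\label{cs}
\begin{enumerate}
\item Comparing greatest equilibria, a more competent investor has a weakly smaller $|p(m)|$ for every report and a weakly smaller interval $[\underline v(t),\bar v(t)]$ for every type.
\item In every equilibrium, the investor's expected profit equals $E|p(J)|$, and
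\[
\frac{1+q}{3-q}\,E|v|\ \le\ E|p(J)|\ \le\ E|v|.
\]
The constant $(1+q)/(3-q)$ cannot be increased, even with two nested signals.
\end{enumerate}
\end{proposition}

Part 1 carries Gao and Lu's prediction on competence over to general evidence. Part 2 limits the effect of selective disclosure, however many signals there are to select from. It also bounds what the investor could gain by committing to full disclosure.

Their prediction that a partial report moves the price more when $q$ is higher does not carry over. Take equally likely types $m\prec\ell\prec t$ with face values $3$, $-11$ and $1$. Add an uninformed type with face value zero and a second chain with the opposite face values. The evidence is nested, so prices are unique, and they can be checked with Lemma \ref{reduce}. For $q\le1/2$, type $t$ issues the misleading report $\ell$, with $p(\ell)=-5$ and $p(m)=3$. For $q\ge9/11$, type $t$ issues $m$, with $p(\ell)=-11$ and $p(m)=2$. Scrutiny moves the investor from a misleading report to an exaggerated one, and the reaction to the latter falls.

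\section{Extension}\label{ext}

Short positions are often harder to establish than long ones. Suppose that $\rho\in[-\rho^-,\rho^+]$ with $0<\rho^\pm<\infty$, and that trading has a continuous cost $C(\rho)\ge0$ with $C(\rho)=o(|\rho|)$ at zero. The payoff becomes
\[
\pi(t,m)=U\big(qv(t)+(1-q)p(m)\big),\qquad U(z)=\max_\rho\{\rho z-C(\rho)\}.
\]

\begin{proposition}\label{fric}
With these frictions, Proposition \ref{silence} and Part 1 of Proposition \ref{main} still hold. In every equilibrium there are thresholds $\underline v(t)\le0\le\bar v(t)$, determined by $A^+(t)$ and $A^-(t)$, such that the investor withholds if $v(t)$ is strictly between them and discloses everything if $v(t)$ is strictly outside them. Part 1 of Proposition \ref{cs} holds for these thresholds.
\end{proposition}

\section{Conclusions}\label{conc}

Two-tailed disclosure follows from the investor's freedom to choose a side. It does not depend on the number of signals or on how they combine into value. Uniqueness does depend on the evidence structure, and nesting is exactly what guarantees it for all distributions.

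The analysis has limits. We do not prove uniqueness under the frictions of Section \ref{ext}, or for non-nested continuous signals outside condition (c), such as additive normal signals. In those cases we obtain existence, the threshold structure and a greatest equilibrium. As in Gao and Lu's baseline model, the market draws no inference from the investor's order, and the firm does not respond strategically.

\appendix
\section*{Appendix}

By Assumption \ref{A}, a property that holds for almost every type also holds at all reports available to almost every type. It also holds for $\kappa_m$-almost every $t$, for almost every $m$. We use both facts without comment.

To cover Section \ref{ext}, we prove Lemma \ref{reduce}, Proposition \ref{silence} and Part 1 of Proposition \ref{main} for any continuous $U$ with $U(0)=0$ that is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. For $s=\pm1$, let $U_s(z)=U(sz)$ if $z\ge0$ and $U_s(z)=z$ if $z<0$. In these proofs,
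\[
g(t,m;y)=U_{s(m)}\big(q\,s(m)v(t)+(1-q)y\big)\quad(m\prec t),\qquad g(t,t;y)=U(v(t)).
\]
For $U=|\cdot|$ this is the definition in the text. For $m\prec t$, the function $g$ is continuous and strictly increasing in $y$. We write $g(t,m)$ for $g(t,m;a(m))$ when $a$ is clear.

\subsection*{Proof of Lemma \ref{reduce} and Proposition \ref{silence}}

\subsubsection*{Step 1: Two facts about $U$}

(F1) If $y\ne w$ and $z=qw+(1-q)y$ satisfies $U(z)\ge U(w)$, then $y-w$, $z$ and $y$ have the same strict sign. Indeed, if $y>w$, then $w<z<y$, and $z\le0$ would give $U(z)<U(w)$. The other case is symmetric.

(F2) If $z>0$, $z'\ne z$, $U(z')\le U(z)$ and $\Delta>0$, then $U(z'+\Delta)<U(z+\Delta)$. Indeed, $z'<z$. The claim is clear if $z'+\Delta\ge0$. Otherwise $U(z'+\Delta)<U(z')\le U(z)<U(z+\Delta)$. The mirror statement holds for $z<0$ and $\Delta<0$.

\subsubsection*{Step 2: Equilibria are balanced}

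Fix an equilibrium. We claim that each $m$ is of one of two kinds:
\begin{enumerate}
\item[(i)] $m$ has no imitators and $p(m)=v(m)$.
\item[(ii)] $m$ has imitators, $\sigma(m|m)=1$, and $p(m)$ is strictly between $0$ and $v(m)$. Each imitator $t$ has $s(m)v(t)<|p(m)|$ and trades in the direction $s(m)$.
\end{enumerate}
We use downward induction on the number of signals in $m$. If $m$ has no imitators, (E2) and (E3) give (i). Otherwise, an imitator $t$ has $\sigma(t|t)<1$ and is of kind (i) by induction. So $\pi(t,m)\ge\pi(t,t)=U(v(t))$, and $p(m)\ne v(t)$ by (E4). By (F1), $p(m)\ne0$; say $p(m)>0$. By (F1) again, every imitator has $v(t)<p(m)$ and $qv(t)+(1-q)p(m)>0$. Now (E2) gives $v(m)>p(m)$.

Every $\ell\prec m$ is available to an imitator $t$, so $\pi(t,\ell)\le\pi(t,m)$. Apply (F2) with $\Delta=q(v(m)-v(t))>0$. It gives $\pi(m,\ell)<\pi(m,m)$ unless $p(\ell)=p(m)$, and (E4) excludes $\ell$ in that case. Hence $\sigma(m|m)=1$. This proves the claim, and with it Proposition \ref{silence}.

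Thus $p=sa$ with $a=|p|\le|v|$, and (E2) is \eqref{bal}. For $m\prec t$ we have $g(t,m)\le\pi(t,m)$, with equality if $t$ uses $m$. A type of kind (i) has $g(t,t)=\pi(t,t)$, so its reports maximize $g$. A type of kind (ii) uses only $t$, and $g(t,m)\le\pi(t,m)\le\pi(t,t)\le g(t,t)$. So $\sigma$ is a best response.

\subsubsection*{Step 3: Balanced reactions are equilibria}

Let a best response $\sigma$ to $a$ satisfy \eqref{bal}, and put $p=sa$. If $t$ uses $m\prec t$, then $g(t,m)\ge U(v(t))\ge0$. This forces $\pi(t,m)=g(t,m)$ and $a(m)\ge s(m)v(t)$. If the last inequality is an equality, then $g(t,m)=g(t,t)$ and the dilution is zero, so we move this probability to the full report. Afterwards all imitators have positive dilution, and $m$ has imitators exactly when $a(m)<|v(m)|$.

For any $\ell\prec t$, either $\pi(t,\ell)=g(t,\ell)$, or $qv(t)+(1-q)p(\ell)$ lies between $0$ and $qv(t)$. In the second case $\pi(t,\ell)\le\pi(t,t)$. Hence
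\begin{equation}\label{pay}
\max_{\ell\preceq t}\pi(t,\ell)=\max\big(\{\pi(t,t)\}\cup\{g(t,\ell):\ell\prec t\}\big).
\end{equation}
Also $\pi(t,t)\le g(t,t)$, with equality exactly when $t$ has no imitators. So every partial report that is used maximizes $\pi$, and so does every report used by a type without imitators.

Let $m$ have an imitator $t$, and say $s(m)=1$. Then $v(t)<p(m)<v(m)$, and $m$ maximizes $\pi(t,\cdot)$. By (F1) and (F2), for all $\ell\prec m$,
\[
g(m,\ell)\le\pi(m,\ell)\le\pi(m,m)<g(m,m).
\]
So $\sigma(m|m)=1$ and this choice is optimal, which completes (E1). Conditions (E2) and (E3) now follow from \eqref{bal}. A type $t$ that uses $m\prec t$ has no imitators, so $p(t)=v(t)\ne p(m)$, which is (E4). \hfill$\square$

\subsection*{Proof of Proposition \ref{main} and Corollary \ref{mislead}}

Call a reaction $a$ \emph{sustainable} if $a+D(\cdot\,;a,\sigma)\le|v|$ for some best response $\sigma$. The reaction $a=0$ is sustainable with full disclosure. We show that there is a greatest sustainable reaction and that it is balanced.

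\subsubsection*{Step 1: Lotteries over reactions}

A \emph{lottery} consists of two probability kernels. The first, $\nu_m$, is a distribution on $[0,|v(m)|]$. The second, $Q_t$, is a joint distribution of numbers $(b_m)_{m\prec t}$ and a report $J\preceq t$. We require:
\begin{enumerate}
\item[(L1)] Under $Q_t$, each $b_m$ has distribution $\nu_m$.
\item[(L2)] Under $Q_t$, $J$ almost surely maximizes $g(t,m;b_m)$ over $m\preceq t$.
\item[(L3)] For almost every $m$ and all Borel $w\ge0$,
\[
\int E_{Q_t}\big[\one_{\{J=m\}}w(b_m)c(t,m;b_m)\big]\kappa_m(dt)\le\int w(y)\,(|v(m)|-y)\,\nu_m(dy).
\]
\end{enumerate}

\begin{lemma}\label{top}
For any lottery, $\hat a(m)=\max\operatorname{supp}\nu_m$ is sustainable.
\end{lemma}

\begin{proof}
For each $t$, take independent draws $(b^i,J^i)$, $i=1,\dots,N$, from $Q_t$. Let $u^i=\max_{m\preceq t} g(t,m;b^i_m)$, and let $I$ be the least index that maximizes $u^i$. Define $\sigma_N(m|t)=\Pr(J^I=m)$. Let $M_m=\max_ib^i_m$, and let $I_m$ be the least index that attains this maximum.

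If $J^I=m\prec t$, then $I=I_m$. Indeed, $g(t,m;b^i_m)\le u^i\le u^I=g(t,m;b^I_m)$ for all $i$, the middle inequality is strict for $i<I$, and $g$ is strictly increasing. By independence and (L1),
\begin{align*}
E\big[\one_{\{J^I=m\}}c(t,m;M_m)\big]
&\le\sum_iE\big[\one_{\{J^i=m,\,I_m=i\}}c(t,m;b^i_m)\big]\\
&=E_{Q_t}\big[\one_{\{J=m\}}w_N(b_m)c(t,m;b_m)\big],
\end{align*}
where $w_N(y)=\sum_{i=1}^N\nu_m([0,y))^{i-1}\nu_m([0,y])^{N-i}$. This function does not depend on $t$, and it is the density of $M_m$ with respect to $\nu_m$. By (L3), the $\kappa_m$-integral of the left side is at most $|v(m)|-EM_m$. Put $e_N(m)=\hat a(m)-EM_m$, which decreases to zero. Since $c$ is $1$-Lipschitz in $y$,
\begin{equation}\label{almost}
\hat a(m)+D(m;\hat a,\sigma_N)\le|v(m)|+e_N(m)\,(1+\kappa_m(T)).
\end{equation}

The report $J^I$ maximizes $g(t,m;M_m)$, and $M_m\to\hat a(m)$ almost surely. Hence $\sigma_N(m|t)\to0$ whenever $m$ is not optimal for $t$ under $\hat a$. The $\sigma_N$ are bounded in $L^2(\mu)$. By weak compactness and Mazur's lemma, convex combinations of their tails converge almost everywhere to a strategy $\sigma$. This $\sigma$ is a best response to $\hat a$, and \eqref{almost} with Fatou's lemma shows that $\hat a$ is sustainable.
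\end{proof}

\subsubsection*{Step 2: The greatest sustainable reaction}

Let $\bar a$ be the essential supremum of all sustainable reactions. It is the supremum of a sequence $a^1,a^2,\dots$ of them, with associated best responses $\sigma^1,\sigma^2,\dots$. Draw $j$ with probability $2^{-j}$, set $b_m=a^j(m)$, and draw $J$ from $\sigma^j(\cdot|t)$. This is a lottery. By Lemma \ref{top}, $\bar a$ is sustainable, with a best response that we call $\sigma^0$.

\subsubsection*{Step 3: Balanced reactions for smoothed choices}

Fix an integer $j\ge1$. For $b=(b_m)_{m\prec t}$, define
\[
\psi(m|t;b)=\big(\sigma^0(m|t)+j\,g(t,m;b_m)-\tau\big)^+\qquad(m\preceq t),
\]
where $\tau$ is the unique number that makes these terms sum to one. The function $\psi$ is continuous in $b$. Raising $b_m$ weakly raises $\tau$, so it weakly lowers every other probability and weakly raises that of $m$. At $b=\bar a$, we have $\tau=j\max_m g$ and $\psi=\sigma^0$. Finally, $\tau\ge j\max_m g-1$ for every $b$, so a report with positive probability is within $2/j$ of maximizing $g$.

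For a reaction $a\ge\bar a$ and $y\ge0$, let $(y,a)$ be the vector with $y$ in coordinate $m$ and $a(\ell)$ in every other coordinate $\ell$. Put
\[
Z(m,y,a)=y+\int\psi(m|t;(y,a))\,c(t,m;y)\,\kappa_m(dt).
\]
This is continuous and strictly increasing in $y$, and nonincreasing in $a$. Moreover,
\[
Z(m,\bar a(m),a)\le Z(m,\bar a(m),\bar a)\le|v(m)|\le Z(m,|v(m)|,a).
\]
So $Z(m,y,a)=|v(m)|$ has a unique solution $y=\Phi(a)(m)$ in $[\bar a(m),|v(m)|]$. The map $\Phi$ is monotone, and its iterates starting from $\bar a$ increase to a reaction $a_j\ge\bar a$. By dominated convergence, $\sigma_j=\psi(\cdot|\cdot\,;a_j)$ satisfies
\begin{equation}\label{smooth}
a_j+D(\cdot\,;a_j,\sigma_j)=|v|.
\end{equation}

\subsubsection*{Step 4: Removing the smoothing}

We use the compactness theorem for Young measures (see Valadier, 1990). It states that any sequence of probability kernels $Q^j_t$ from a standard Borel probability space to a compact metric space has a subsequence and a limit kernel $Q_t$ such that
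\[
\iint f(t,z)\,Q^j_t(dz)\,\mu(dt)\to\iint f(t,z)\,Q_t(dz)\,\mu(dt)
\]
for every $f$ that is measurable in $t$, continuous in $z$, and has $\sup_z|f(t,z)|$ integrable.

Apply this, on each of the finitely many index sets, to the distribution of $((a_j(m))_{m\preceq t},J)$ with $J$ drawn from $\sigma_j(\cdot|t)$. Dividing $a_j(m)$ by $|v(m)|$, where this is nonzero, puts these variables in a fixed compact space. Let $\nu_t$ be the distribution of the coordinate $b_t$ under the limit $Q_t$. We check that $(\nu,Q)$ is a lottery.

Fix $R\in\cS$, a bounded continuous $w$, and a bounded $f$ supported on types whose index set strictly contains $R$. With $m$ ranging over reports with index set $R$,
\[
\int f(t)\,w(a_j(t_R))\,\mu(dt)=\int\Big(\int f\,d\kappa_m\Big)w(a_j(m))\,\mu(dm).
\]
Passing to the limit on both sides gives (L1). The function $\min\{1,\max_m g(t,m;b_m)-g(t,J;b_J)\}$ has expectation at most $2/j$ at stage $j$, which gives (L2).

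For (L3), let $B$ be a set of reports on which $|v|$ is bounded. Multiply $D(m;a_j,\sigma_j)=|v(m)|-a_j(m)$ by $\one_B(m)w(a_j(m))$ and integrate. Written as an integral over $t$, the left side has an integrand bounded by a multiple of $1+|v(t)|$. So we may pass to the limit on both sides. Let $B$ vary, and let $w$ range over a countable family that determines finite measures. This gives (L3) \emph{with equality}.

By Lemma \ref{top}, $\max\operatorname{supp}\nu_m\le\bar a(m)$. Since $a_j\ge\bar a$ for all $j$, $\nu_m$ puts no mass below $\bar a(m)$. Hence $\nu_m$ is the point mass at $\bar a(m)$. By (L1) and (L2), $\bar\sigma(m|t)=Q_t(J=m)$ is a best response to $\bar a$. Equality in (L3) with $w=1$ is \eqref{bal}.

Thus $s\bar a$ is an equilibrium price function by Lemma \ref{reduce}. Every equilibrium reaction is sustainable and hence at most $\bar a$. The right side of \eqref{pay} is nondecreasing in $a$, so every type weakly prefers $\bar a$. This proves Part 1.

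\subsubsection*{Step 5: The thresholds}

Now let $U=|\cdot|$ and $G^\pm=\pm qv(t)+(1-q)A^\pm(t)$. A partial report $m$ has $g(t,m)\le G^{s(m)}$. If $A^+>0$, then $G^+$ is attained by the partial reports priced at $A^+$. If $A^+=0$, then $G^+\le|v(t)|$. The same holds for $G^-$. Direct calculation gives
\[
G^+\ge|v|\iff-\lambda A^+\le v\le A^+,\qquad
G^-\ge|v|\iff-A^-\le v\le\lambda A^-,
\]
and likewise with strict inequalities. Also $G^+>G^-$ exactly when $v>v^*$. Part 2 follows because equilibrium strategies maximize $g$. The second claim of Corollary \ref{mislead} is a case of Part 2(c). The first follows from $-q|v(t)|+(1-q)a(m)=g(t,m)\ge|v(t)|$. \hfill$\square$

\subsection*{Proof of Proposition \ref{unique}}

\subsubsection*{Step 1: Comparing two equilibria}

Let $(sa,\sigma)$ be an equilibrium with prices $p=sa$, and let $(s\bar a,\bar\sigma)$ be the greatest one. Suppose that $d=\bar a-a\ge0$ is positive with positive probability. Write $g,c$ for profits and dilutions under $a$, and $\bar c$ for dilutions under $\bar a$. Draw $t$ from $\mu$, and draw $J$ from $\sigma(\cdot|t)$ and $\bar J$ from $\bar\sigma(\cdot|t)$ independently.

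If $J\prec t$ and $d(J)>0$, then $J$ is strictly better than the full report under $\bar a$. So $\bar J\prec t$, and optimality in the two equilibria gives
\begin{equation}\label{rp}
0\le g(t,J)-g(t,\bar J)\le(1-q)\big(d(\bar J)-d(J)\big).
\end{equation}
Put $\gamma=(1+q)/(2q)$. Suppose that $m\prec t$ maximizes $g(t,\cdot)$ and that $\ell\prec t$ has the opposite sign. Then $a(m)\ge s(m)v(t)$, and $g(t,m)\ge g(t,\ell)$ rearranges to
\begin{equation}\label{tie}
c(t,m)\le\gamma\big(a(m)-\lambda a(\ell)\big),\quad\text{with equality if $\ell$ is also optimal.}
\end{equation}
Since $g(t,m)\ge|v(t)|$, the inequality also holds with $0$ in place of $a(\ell)$.

In cases (a) and (b) we construct a set $K\subseteq\{d>0\}$ and a weight $h\ge0$ that vanishes off $K$, is positive with positive probability, and satisfies:
\begin{enumerate}
\item[(W1)] If $J\prec t$ and $J\in K$, then $h(J)c(t,J)=h(\bar J)c(t,\bar J)$.
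\item[(W2)] $E[h(J)c(t,J);J\prec t]<\infty$.
\end{enumerate}
This is a contradiction. Indeed, \eqref{bal} and $c\le\bar c$ give
\begin{align*}
\infty>\int h\,(|v|-a)\,d\mu&=E[h(J)c(t,J);J\prec t]\\
&\le E[h(\bar J)\bar c(t,\bar J);\bar J\prec t]=\int h\,(|v|-\bar a)\,d\mu,
\end{align*}
so that $\int h\,d\,d\mu\le0$.

\subsubsection*{Step 2: Case (a)}

Call $m$ a \emph{record} if $d(m)>0$ and $d(m)>d(\ell)$ for all $\ell\prec m$. Every type with $d>0$ can issue a record, so records have positive probability by Assumption \ref{A}. Choose $R\in\cS$ maximal under inclusion such that records with index set $R$ have positive probability. Take a set $B$ of these records, of positive probability, on which $|v|\le L$ for a constant $L$.

Let $t\succeq m_0\in B$. By nesting and the maximality of $R$, we have $d(\ell)\le d(m_0)$ for every $\ell\preceq t$, with strict inequality if $\ell\prec m_0$. Define
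\[
K=\{m:\ m\succeq m_0\text{ and }d(m)=d(m_0)\text{ for some }m_0\in B\}.
\]
If $J\prec t$ and $J\in K$, then \eqref{rp} shows that $\bar J\in K$ and that $\bar J$ is also optimal under $a$.

Each $m\in K$ has $a(m)<|v(m)|$. So $a(m)>0$, and $m$ has an imitator with positive dilution. That imitator could issue any $\ell\prec m$. By optimality and \eqref{tie},
\begin{equation}\label{star}
a(\ell)\le a(m)\ \text{ if }s(\ell)=s(m),\qquad \lambda a(\ell)<a(m)\ \text{ otherwise.}
\end{equation}

Set $h=1$ on $B$. For $m\in K\setminus B$, define $h(m)$ along the chain of predecessors of $m$ in $K$, using the first rule that applies.
\begin{enumerate}
\item If a predecessor $\ell$ has $p(\ell)=p(m)$, set $h(m)=h(\ell)$. By induction, all such $\ell$ have the same weight.
\item If a predecessor has the opposite sign, let $\ell$ be the last one and set
\[
h(m)=h(\ell)\,\frac{(a(\ell)-\lambda a(m))^+}{a(m)-\lambda a(\ell)}.
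\]
The denominator is positive by \eqref{star}.
\item Otherwise set $h(m)=0$.
\end{enumerate}

We verify (W1). If $J$ and $\bar J$ have the same sign, they have the same price under $a$, and hence the same weight and dilution. Suppose their signs differ. Replace each by the first member of $K$ available to $t$ with the same price. This preserves weights, dilutions and optimality. Call the resulting reports $\ell\prec m$. Then $m$ falls under rule 2, with some last opposite predecessor $\ell'\succeq\ell$. We have $a(\ell')\ge a(\ell)$ by \eqref{star}, and $a(\ell')\le a(\ell)$ because $\ell$ is optimal for $t$. So $p(\ell')=p(\ell)$ and $h(\ell')=h(\ell)$. Equality in \eqref{tie} gives $c(t,m)=\gamma(a(m)-\lambda a(\ell))$ and $c(t,\ell)=\gamma(a(\ell)-\lambda a(m))$. Rule 2 then yields (W1).

For (W2), let $z(m)$ be the largest reaction among the opposite-signed predecessors of $m$ in $K$, or $0$ if there are none. By \eqref{star}, it is attained by the last one. Put $W(m)=h(m)(a(m)-\lambda z(m))\ge0$. We claim that $W\le L$.

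This holds on $B$ and under rule 3. Under rule 1, $z(m)\ge z(\ell)$, so $W(m)\le W(\ell)$. Under rule 2, $z(\ell)\le a(m)$ by \eqref{star}, so $W(m)=h(\ell)(a(\ell)-\lambda a(m))^+\le W(\ell)$. The claim follows by induction. By \eqref{tie}, $h(J)c(t,J)\le\gamma W(J)\le\gamma L$ when $J\prec t$ and $J\in K$. This proves (W2).

\subsubsection*{Step 3: Case (b)}

Let $K$ be the set on which $d$ is maximal. If $J\prec t$ and $J\in K$, then \eqref{rp} again shows that $\bar J\in K$ and that $\bar J$ is optimal under $a$. Form a graph whose vertices are the distinct prices $p(m)$, $m\in K$. These are nonzero by Proposition \ref{silence}. Join $y>0$ to $-z<0$ if some type has optimal partial reports at both prices. Such a type has $v(t)=\frac{1-q}{2q}(z-y)$.

A type generates at most one edge, because its optimal partial reports of a given sign share one price. A cycle would have $2j\ge4$ edges, generated by distinct types. Its odd edges and its even edges each cover its vertices once, so the two groups of types would have equal sums of face values. Condition (b) excludes this. The graph is therefore a forest and has fewer edges than vertices.

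Consequently the equations $h_y(y-\lambda z)=h_{-z}(z-\lambda y)$, one for each edge, have a nonzero solution. Their coefficients are nonnegative by \eqref{tie}, so the absolute values also solve them. Put $h(m)=|h_{p(m)}|$ on $K$. Then (W1) follows from \eqref{tie}, and (W2) is automatic.

\subsubsection*{Step 4: Case (c)}

Here $v$ is bounded. Let $\delta=\operatorname{ess\,sup}d>0$, take $0<\varepsilon<\delta/2$, and put $K=\{d>\delta-\varepsilon\}$. Then $\mu(K)>0$. If $J\prec t$ and $J\in K$, then $\bar J\in K$ by \eqref{rp}. If also $s(J)=s(\bar J)$, then $\bar a(\bar J)\ge\bar a(J)\ge a(J)$, so $\bar c(t,\bar J)\ge c(t,J)$. Subtracting the two balance conditions and integrating over $K$ gives
\begin{equation}\label{switch}
\tfrac{\delta}{2}\,\mu(K)\le2\|v\|_\infty\Pr\big(J,\bar J\prec t;\ J,\bar J\in K;\ s(J)\ne s(\bar J)\big).
\end{equation}
On the last event, \eqref{rp} shows that there are distinct proper subsets $R,R'\in\cS$ of the index set $S$ of $t$ with
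\begin{equation}\label{level}
t_R,\,t_{R'}\in K,\qquad\big|2qv(t)+(1-q)\big(p(t_R)+p(t_{R'})\big)\big|\le\varepsilon.
\end{equation}

Fix $S,R,R'$. The sets $S\setminus R'$ and $S\setminus R$ are nonempty and distinct, so we can choose $i\in S\setminus R'$ and $j\in S\setminus R$ with $i\ne j$. Freeze the other coordinates, and let $H\subseteq[0,1]^2$ be the set of $(x_i,x_j)$ that satisfy \eqref{level}. We bound its Lebesgue measure $|H|$ by counting rectangles, a device familiar from sublevel set estimates (Carbery, Christ and Wright, 1999).

Since $t_R$ does not depend on $x_j$ and $t_{R'}$ does not depend on $x_i$, the price terms cancel from an alternating sum over the corners of a rectangle. Let $\eta>0$ be a lower bound for the absolute values of all the cross partial derivatives. An axis-parallel rectangle with its four corners in $H$ then has area at most $\zeta=2\varepsilon/(q\eta)$, so one of its sides is at most $\sqrt\zeta$. Two applications of the Cauchy--Schwarz inequality give
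\[
|H|^4\le\int\one_H(x,y)\one_H(x',y)\one_H(x,y')\one_H(x',y')\,dx\,dx'\,dy\,dy'\le4\sqrt\zeta.
\]
Put $\omega=(4\sqrt\zeta)^{1/4}$, so that $|H|\le\omega$. Also $H\subseteq X\times Y$, where $X=\{x_i:t_R\in K\}$ and $Y=\{x_j:t_{R'}\in K\}$. Therefore
\[
|H|\le\sqrt{\omega|X||Y|}\le\sqrt\omega\,(|X|+|Y|).
\]
Integrate over the frozen coordinates, use the density bounds, and sum over $S,R,R'$. The probability in \eqref{switch} is then at most $C_0\sqrt\omega\,\mu(K)$, with $C_0$ independent of $\varepsilon$. Dividing by $\mu(K)$ and letting $\varepsilon\to0$ contradicts $\delta>0$.

\subsubsection*{Step 5: Multiplicity without nesting}

Take $S,R,R'\in\cS$ with $R,R'\subset S$, and with $i\in R\setminus R'$ and $j\in R'\setminus R$. For $\alpha,\beta\in\{1,2\}$, let $t_{\alpha\beta}$ have index set $S$, $x_i=\alpha$, $x_j=\beta$, and all other signals equal to $1$. Its reports on $R$ and $R'$ are denoted $m_\alpha$ and $m'_\beta$. Make all reports available to these four types equally likely as types.

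Fix $\xi\in(1,\lambda^{-1/2})$, and put $(y_1,y_2)=(1,\xi)$ and $(z_1,z_2)=(1,1/\xi)$. Let
\[
v(t_{\alpha\beta})=\tfrac{1-q}{2q}(z_\beta-y_\alpha),\qquad v(m_\alpha)=V_\alpha,\qquad v(m'_\beta)=-V'_\beta,
\]
with $V_\alpha,V'_\beta>0$ chosen below. All other face values are zero. To make $E[v]=0$, add an equally likely copy of the nonempty types with all signals and face values negated. The copy shares only the empty report, and we treat it symmetrically.

For $e$ near zero, let $a(m_\alpha)=y_\alpha+e$, $a(m'_\beta)=z_\beta+e$, and $a=|v|$ elsewhere. Type $t_{\alpha\beta}$ is indifferent between $m_\alpha$ and $m'_\beta$. Its dilutions are $c_{\alpha\beta}+e$ and $c'_{\alpha\beta}+e$, where
\[
c_{\alpha\beta}=\gamma(y_\alpha-\lambda z_\beta)>0,\qquad c'_{\alpha\beta}=\gamma(z_\beta-\lambda y_\alpha)>0.
\]
As both are positive, these two reports are its best responses. Let it issue $m_\alpha$ with probability $f_{\alpha\beta}$.

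Any other type that strictly extends one of the four reports $m_\alpha,m'_\beta$ has face value zero. Let it issue one with the largest reaction, chosen independently of $e$. Let $N_\alpha$ and $N'_\beta$ count these types at $m_\alpha$ and $m'_\beta$. All remaining types disclose fully, which is a best response because their partial reports have reaction zero. Condition \eqref{bal} reduces to four equations:
\begin{align*}
V_\alpha&=(1+N_\alpha)(y_\alpha+e)+\textstyle\sum_\beta f_{\alpha\beta}(c_{\alpha\beta}+e),\\
V'_\beta&=(1+N'_\beta)(z_\beta+e)+\textstyle\sum_\alpha(1-f_{\alpha\beta})(c'_{\alpha\beta}+e).
\end{align*}
Choose $V_\alpha$ and $V'_\beta$ so that they hold at $e=0$ and $f\equiv1/2$.

The equations are linear in $f$. At $e=0$ they are nonsingular exactly when $r_{11}r_{22}\ne r_{12}r_{21}$, where $r_{\alpha\beta}=c_{\alpha\beta}/c'_{\alpha\beta}$. We have
\[
r_{11}r_{22}-r_{12}r_{21}=\frac{\xi^2-\lambda}{1-\lambda\xi^2}-\Big(\frac{\xi-\lambda}{1-\lambda\xi}\Big)^2
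=\frac{\lambda(1+\lambda)(\xi-1)^3(\xi+1)}{(1-\lambda\xi^2)(1-\lambda\xi)^2}>0.
\]
So for every $e$ near zero there is a solution $f\in(0,1)^4$. By Lemma \ref{reduce}, each such $e$ gives a different equilibrium price function. \hfill$\square$

\subsection*{Proof of Lemma \ref{gpf}}

Condition on the type extending $m$. A report $J\succeq m$ reveals this fact. By the tower property, for almost every $m$ we still have $E[v\mid J]=p(J)$ on the event $\{J\succeq m\}$. Suppose that $\chi$ is self-signaling with price $b$, and say $b\ge0$. Let $F$ be the event that $J\succeq m$ and $0<p(J)<b$.

On $F$ the investor is long and strictly gains from the price $b$, so $t\in\chi$. Moreover, $E[v-b;F]=E[p(J)-b;F]$, which is negative unless $F$ is null.

Now let $t\in\chi$ have $v(t)\ge b$. The price $b$ gives this type at most $v(t)$, so its equilibrium payoff is below $v(t)$. It is therefore of kind (ii) in the proof of Lemma \ref{reduce}: it discloses fully and $p(t)>0$. Since it gains from $b$, we have $p(t)<b$, and $F$ occurs. Thus $v<b$ on the part of $\chi$ outside $F$. Together these facts give $E[v-b;\chi]<0$, which contradicts $b=E[v\mid\chi]$. \hfill$\square$

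\subsection*{Proof of Proposition \ref{cs}}

For Part 1, the kernel under $\mu'$ is $\kappa'_m(dt)=(\Lambda(t)/\Lambda(m))\,\kappa_m(dt)$. Best responses do not depend on the distribution. If $v(m)\ne0$, total dilution under $\mu$ is at most that under $\mu'$. If $v(m)=0$, sustainability under $\mu'$ makes it zero under both. So the greatest equilibrium reaction under $\mu'$ is sustainable under $\mu$, and is at most the greatest one under $\mu$. Hence $A^+$ and $A^-$ are weakly smaller under $\mu'$, and so is the interval.

For Part 2, Bayes' rule gives $E[s(J)v(t)]=E[a(J)]$, which yields the upper bound. The investor trades in the direction $s(J)$, so expected profit is $E[q\,s(J)v(t)+(1-q)a(J)]=E[a(J)]$. If $s(J)v(t)\ge0$, then $|v(t)|=s(J)v(t)$. Otherwise the report is misleading and $|v(t)|\le\lambda a(J)$. In both cases $|v(t)|\le s(J)v(t)+2\lambda a(J)$. Taking expectations,
\[
E|v|\le(1+2\lambda)\,E[a(J)]=\frac{3-q}{1+q}\,E|p(J)|.
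\]

For sharpness, take $m\prec t$ with relative probabilities $\varepsilon$ and $1-\varepsilon$. Let $v(t)=-\lambda$ and $v(m)=1+(1+\lambda)(1-\varepsilon)/\varepsilon$. Add a copy with opposite face values and an uninformed type with face value zero. If $a(m)=1$, then $g(t,m)=\lambda=g(t,t)$, and \eqref{bal} holds when $t$ issues $m$. In this equilibrium $E|v|/E|p(J)|=1+2\lambda(1-\varepsilon)$. Let $\varepsilon\to0$. \hfill$\square$

\subsection*{Proof of Proposition \ref{fric}}

The function $U$ is finite and convex, with $U(0)=0$. A small position in the direction of $z$ shows that $U(z)>0$ for $z\ne0$. So $U$ is continuous and strictly monotone on each side of zero. Lemma \ref{reduce}, Proposition \ref{silence} and Part 1 of Proposition \ref{main} were proved for such $U$.

For the thresholds, repeat Step 5 of the proof of Proposition \ref{main} with $G^\pm(v)=U_{\pm1}(\pm qv+(1-q)A^\pm)$. For $v\ge0$, the difference $G^+(v)-U(v)$ has the sign of $A^+-v$. The difference $G^-(v)-U(v)$ is continuous and strictly decreasing on $[0,\infty)$, nonnegative at zero and eventually negative. It therefore has a unique zero $w\ge0$, which is nondecreasing in $A^-$. Put $\bar v=\max\{A^+,w\}$, and define $\underline v$ symmetrically. The interval $[\underline v,\bar v]$ grows with $A^+$ and $A^-$, so the proof of Part 1 of Proposition \ref{cs} applies unchanged. \hfill$\square$

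\end{document}
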